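# Branching Switching Diffusion in the Saturated Phase: A Tower of Logarithms and a Front Without a Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rightmost position $M_t$ in a population of Brownian particles that split at rate $\lambda$ and inherit their diffusivity. Each particle redraws its diffusivity at rate $r$ from a density on $[0,D_{\max}]$ with $W(D)\sim C(D_{\max}-D)^\nu$, $\nu>0$. Guéneau, Schorlepp, Majumdar and Schehr found that one such particle, conditioned to move faster than a threshold $y_+$, enters a saturated phase in which a single run carries the whole displacement. We treat the branching rates for which the front moves faster than $y_+$. We prove that, in natural units, Bramson's delay $\frac32\log t$ is then replaced by
$$\left(\nu+\tfrac52\right)\log t+2\nu\,(\log\log t+\log\log\log t+\cdots)+c\,\log^*t .$$
Here $\log^*t$ is the number of positive iterated logarithms of $t$, all of which appear, and $c$ is explicit. The error is $o(\log^*t)$ in probability. It is tight if the edge law holds with relative error $O(1/|\log(D_{\max}-D)|)$. In either case $M_t$ is tight around a deterministic centering, but no centering makes it converge in law. It has a continuum of subsequential limit laws, distinct up to translation. The associated Fisher–KPP equation likewise has a continuum of monotone travelling waves at the speed of the front.

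## 1. Introduction

An exponentially growing population turns rare displacements into typical ones. If one particle reaches velocity $y$ with probability about $e^{-tI(y)}$ and particles split at rate $\lambda$, the leader is expected to move at the velocity $v$ given by $I(v)=\lambda$. For branching Brownian motion, much more is known. The leader lags behind $vt$ by $\frac32\log t$ decay lengths, and its centered position converges in law to the unique critical wave of the Fisher–KPP equation [3–5].

This picture is robust. It holds for irreducible branching Brownian motions with finitely many types [6], and uniqueness of the wave extends to branching Markov additive processes [7]. The coefficient $\frac32$ also persists when the diffusivity is a bounded trait that itself diffuses [8].

Several exceptions are known. Reducibility can remove the logarithmic term [9]. For branching random walks with a first-order transition, Barral, Hu and Madaule obtained a non-universal coefficient, still with convergence in law [10]. A term $\log\log t$ can be produced by tuning the initial tail [11]. Speeds and waves have also been studied for equations whose principal eigenvector is a singular measure [12, 13].

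Switching diffusion suggests a different situation. Refs. [1, 2] show that a sufficiently fast particle spends almost all of its time in one run, whose diffusivity lies within $O(1/t)$ of the maximum. A population has to find such a diffusivity before it can use it, and the required precision grows with $t$. How much does this search delay the leader?

In this paper, we answer this question throughout the saturated phase. The search repeats itself on the scales $\log t$, $\log\log t$, and so on, and every scale contributes to the delay. We are not aware of an earlier front whose delay contains all iterated logarithms.

### 1.1 Definition of the model

A particle moves according to $\mathrm dx=\sqrt{2D(t)}\,\mathrm dB_t$. Its diffusivity is redrawn at rate $r>0$ from a probability density $W$ on $[0,D_{\max}]$, where
$$W(D)\sim C(D_{\max}-D)^\nu\quad\text{as }D\uparrow D_{\max},\qquad C>0,\quad \nu>0. \tag{1}$$
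At rate $\lambda$, the particle splits in two. Both offspring inherit its position and diffusivity, and then evolve independently. Switching thus acts as a mutation of Kingman's house-of-cards type [14].

We start from one particle at the origin with diffusivity drawn from $W$, and write $M_t$ for the largest position at time $t$.

### 1.2 Summary of Ref. [1]: the saturated phase

The generating function of a single displacement has a transition at $q_{\rm c}$, and the saturated phase begins at velocity $y_+$, where
$$q_{\rm c}^2=r\int_0^{D_{\max}}\frac{W(D)\,\mathrm dD}{D_{\max}-D},\qquad y_+=2D_{\max}q_{\rm c}.$$
For $y>y_+$, the rate function is $I(y)=r+y^2/(4D_{\max})$. The endpoint density has a prefactor $t^{-\nu-3/2}$, and the law of the microscopic runs has total mass $(y_+/y)^2<1$. These results motivate our definitions, but our proofs do not rely on them.

The velocity of the front lies in this phase when
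$$\lambda>\lambda_+:=I(y_+)=r+D_{\max}q_{\rm c}^2. \tag{2}$$
**We assume (1) and (2) throughout.** We set
$$q=\sqrt{\frac{\lambda-r}{D_{\max}}},\qquad v=2D_{\max}q,\qquad m=\Big(\frac{y_+}{v}\Big)^2<1,$$
$$p=2\nu+2,\qquad \kappa=\frac{2\Gamma(2\nu)\,rC\,D_{\max}^{\nu+1}}{\lambda-\lambda_+}.$$

### 1.3 Outline and summary of main results

Section 2 maps the problem to a reaction–diffusion equation, and Sec. 3 analyzes that equation one scale at a time. This leads to three results.

**Position of the front (Secs. 4.1 and 4.2).** Let $\log_k$ be the $k$-fold iterated logarithm, and let $\log^*t=\min\{k:\log_kt\le1\}$.

**Theorem 1.** *Under (1) and (2), there is a deterministic $\Lambda(t)$ such that $q(M_t-vt)+\Lambda(t)$ is tight as $t\to\infty$, and*
$$\Lambda(t)=\Big(\nu+\frac52\Big)\log t+2\nu\sum_{k=2}^{\log^*t}\log_kt+\log\!\Big(\frac{p^{2\nu}}{\kappa}\Big)\log^*t+o(\log^*t). \tag{3}$$
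*If moreover $W(D_{\max}-\varepsilon)=C\varepsilon^\nu\big(1+O(1/|\log\varepsilon|)\big)$ as $\varepsilon\downarrow0$, the remainder in (3) is $O(1)$.*

For example, $W(D)=2(1-D)$ on $[0,1]$, $r=1$ and $\lambda=5$ give
$$M_t=4t-\frac74\log t-\sum_{k=2}^{\log^*t}\log_kt-\frac{3\log2}{2}\log^*t+O_{\mathbb P}(1).$$

From now on, time is measured in units of $1/(\lambda-r)$ and length in units of $1/q$. This changes the explicit terms of (3) by $O(1)$, and gives $D_{\max}=q=1$, $v=2$ and $\lambda=1+r$.

We call $\varepsilon=1-D\in(0,1)$ the *type* of a particle, and denote its law by $\mu$. Then
$$r\int\frac{\mu(\mathrm d\varepsilon)}{\varepsilon}=m,\qquad \mu(\delta):=\mu((0,\delta])\asymp\delta^{p/2}.$$
Here $\lesssim$ and $\asymp$ denote bounds up to constant factors. The factor lost at each scale is
$$\Theta(F)=\frac{r}{1-m}\int e^{-F\sqrt\varepsilon}\,\frac{\mu(\mathrm d\varepsilon)}{\varepsilon}. \tag{4}$$
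Let $F_*$ be a large constant, chosen in Sec. 3.3. For $F\ge F_*$, define $\Pi(F)=1$ if $p\log F<F_*$, and $\Pi(F)=\Pi(p\log F)/\Theta(F)$ otherwise. The centering in Theorem 1 is
$$\Lambda(t)=\Big(\nu+\frac52\Big)\log t+\log\Pi(\log t). \tag{5}$$

**Absence of a limit law (Sec. 4.3).** For $\theta\in[F_*,e^{F_*/p})$, put $\theta_0=\theta$ and $\theta_{j+1}=e^{\theta_j/p}$. We say that a function $T$ has *class $\theta$* if, uniformly in $j\ge0$,
$$T(y)\asymp\Pi(\theta_j)\,y\,e^{-y}\qquad\text{for }2\theta_j<y<\theta_{j+1}^{1/3}. \tag{6}$$
Thus $e^yT(y)/y$ climbs a staircase, and $\theta$ records where the steps lie.

**Theorem 2.** *Under (1) and (2), every subsequential limit law of $M_t-2t+\Lambda(t)$ along $t=e^{\theta_j}$ has a right tail of class $\theta$. Functions of different classes are not translates of each other. In particular, there is no deterministic $c(t)$ for which $M_t-c(t)$ converges in law.*

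**Travelling waves (Sec. 4.4).** A bar denotes the average over $\varepsilon$ with respect to $\mu$.

**Theorem 3.** *Under (1) and (2), for every $\theta\in[F_*,e^{F_*/p})$ the equation for waves of speed $2$,*
$$D\Phi''+2\Phi'+\Phi-\lambda\Phi^2+r\bar\Phi=0, \tag{7}$$
*has a solution $\Phi(y,\varepsilon)$ that is non-increasing in $y$, satisfies $\Phi(-\infty,\varepsilon)=1$ and $\Phi(+\infty,\varepsilon)=0$, and has an average $\bar\Phi$ of class $\theta$.*

Table 1 compares these results with the classical ones. Section 5 lists open questions, and the two longer calculations are in Appendices A and B.

| | constant diffusivity | switching diffusivity, $\lambda>\lambda_+$ |
|---|---|---|
| coefficient of $\log t$ | $3/2$ | $\nu+5/2$ |
| coefficient of $\log_kt$, $k\ge2$ | $0$ | $2\nu$ |
| coefficient of $\log^*t$ | $0$ | $\log(p^{2\nu}/\kappa)$ |
| limit laws, up to translation | one | a continuum |
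| monotone waves of speed $v$, up to translation | one | a continuum |

*Table 1. Delay and shape of the front.*

## 2. Mapping to a nonlocal Fisher–KPP equation

Let $u(s,x,\varepsilon)=\mathbb P_\varepsilon(M_s>x)$, where the initial particle has type $\varepsilon$. Conditioning on the first split or switch, as in Ref. [3], gives
$$\partial_su=D\,\partial_x^2u+u-\lambda u^2+r\bar u,\qquad u(0,x,\varepsilon)=\mathbf 1_{x<0}. \tag{8}$$
The function $w(s,z,\varepsilon)=e^zu(s,2s+z,\varepsilon)$ therefore solves
$$\mathcal N_\varepsilon w:=\partial_sw-H_\varepsilon w+\lambda e^{-z}w_+^2=r\bar w,\qquad H_\varepsilon=D\,\partial_z^2+2\varepsilon\,\partial_z-\varepsilon . \tag{9}$$
It satisfies
$$0\le w\le\min(e^z,1/\varepsilon). \tag{10}$$
To see the second upper bound, let $E_s$ be the integral over $[0,s]$ of the type of one particle. Given the types, $e^{x(s)}$ has mean $e^{s-E_s}$. A first-moment bound thus gives $w\le h:=\mathbb E_\varepsilon[e^{rs-E_s}]$. Now $\partial_sh=-\varepsilon h+r\bar h$ with $h(0)=1$, and $1/\varepsilon$ is a supersolution of this equation because $m<1$.

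We call any function $w$ *admissible above $\delta_0>0$* if it obeys (10) for all types and solves (9) for $\varepsilon>\delta_0$. This generality is needed for Theorem 3.

**Comparison principle.** Let $w$ be admissible, let $J\subset(\delta_0,1)$, and put $S=\int_{J^c}w\,\mathrm d\mu$. Suppose that $\psi$ is bounded below and satisfies
$$\mathcal N_\varepsilon\psi\ge rS+r\int_J\psi\,\mathrm d\mu$$
for $\varepsilon\in J$ and $z$ in some interval. If $\psi\ge w$ initially and at the finite endpoints of the interval, then $\psi\ge w$ throughout.

Indeed, where $d=w-\psi$ is positive, we have $(\partial_s-H_\varepsilon)d\le r\sup d_+(s,\cdot,\cdot)$. The scalar maximum principle and Gronwall's lemma then give $d\le0$. The same argument applies to subsolutions that are bounded above, and to a single type with $r\bar w$ regarded as a given source.

## 3. A cascade of diffusivities

We begin with a heuristic picture. To keep up with the front until time $t$, a family needs a type of order $1/t$. Finding one takes about $t^{\nu+1}$ draws, as in non-spatial reinforced branching processes [15]. So many draws are available only at a distance of order $\log t$ behind the line $x=2s$. Since $H_\varepsilon$ has range $\varepsilon^{-1/2}$, a family populates that region efficiently only if its type is of order $(\log t)^{-2}$. This family must be found in turn, and so on.

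The proof follows these scales in Eq. (9). As in Refs. [16, 17], we replace the nonlinearity by an absorbing wall. Here each scale needs its own wall.

### 3.1 The first scale

**Lemma 4.** *For large $t$ and $s\in[t/2,t]$, the function $w$ obtained from (8) satisfies*
$$\bar w(s,z)\lesssim t^{-\nu-5/2}(\log t+z_+)\qquad\text{for all }z, \tag{11}$$
$$\bar w(s,z)\gtrsim t^{-\nu-5/2}\,z\qquad\text{for }0\le z\le\sqrt t. \tag{12}$$

The power of $t$ is the saturated prefactor of Ref. [1], multiplied by a ballot factor $1/t$. The proof is in Appendix A.

### 3.2 From one scale to the next

A scale is described by a slope $\eta>0$ and a gap $F$. We associate with them
$$b=F+\log\eta,\qquad R(F)=e^{F/(3p)},$$
and we write $S_\delta=\int_0^\delta w\,\mathrm d\mu$. The following two properties express, from above and from below, that $\bar w\approx\eta(z-b)_+$.

- **$\mathrm U(\eta,F)$.** There is $\delta\ge\delta_0$ with $\mu(\delta)\le e^{-F/2}$ such that, with $\gamma=\sqrt{\delta/F}$,
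$$S_\delta(s,z)\le(1-m)\,\eta\left[(z-b)_+ +\sqrt F\,e^{\gamma(z-b)}\right]\quad\text{for all }z.$$
- **$\mathrm L(\eta,F)$.** For all $z\le b+R(F)$, we have $\bar w(s,z)\ge\eta\,(z-b-\sqrt F)$.

When $\mathrm U$ holds on a time interval, $\delta$ is understood to be independent of $s$. Let $a=\min(\nu/2,1/4)$.

**Proposition 5.** *Fix $K$. Let $F$ be sufficiently large, depending only on $K$ and the model. Put $\ell=\log F$, and let $|F'-p\ell|\le K$. Let $w$ be admissible above $\delta_0\le F^{-3}$, and let $\tau\ge\delta_0^{-2}(1+|\log\eta|)$.*

*(a) If $\mathrm U(\eta,F)$ holds on $[s_0,t]$, then $\mathrm U\big(\eta\,\Theta(F)(1+\ell^{-a}),F'\big)$ holds on $[s_0+2\tau,t]$. On the latter interval, we also have*
$$\bar w\le\eta\,[(z-b)_++2F]\qquad\text{for }b-3F\le z\le b+R(F). \tag{13}$$

*(b) If $\mathrm L(\eta,F)$ holds on $[s_0,t]$, then $\mathrm L\big(\eta\,\Theta(F)(1-\ell^{-a}),F'\big)$ holds on $[s_0+2\tau,t]$.*

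The proof is in Appendix B. The integral in (4) comes from the types of order $F^{-2}$, which carry the slope across the gap. The factor $1/(1-m)$ comes from the microscopic runs.

### 3.3 Iteration

By (1), as $F\to\infty$,
$$\Theta(F)\sim\kappa F^{-2\nu},\qquad|\Theta'(F)|\lesssim F^{-2\nu-1}. \tag{14}$$
For $F_*$ large, induction in the definition of $\Pi$ gives
$$1\le\Pi(F)\le F^{3\nu},\qquad\text{and hence}\qquad\Pi(F)=F^{2\nu+o(1)}. \tag{15}$$
Given $F_1\ge F_*$, let $F_{k+1}=p\log F_k$, and let $n$ be the last index with $F_n\ge F_*$. For $F_*$ large, we have $F_k\ge2F_{k+1}$ for $k<n$. Therefore
$$\sum_{k<n}(\log F_k)^{-a}=\sum_{k<n}(p/F_{k+1})^{a}\lesssim F_*^{-a}. \tag{16}$$

**Corollary 6.** *Fix $K\ge1$, and let $F_*$ be large enough in terms of $K$. Let $w$ be admissible above $\delta_0\le F_1^{-3}$. Suppose that $\mathrm U(\eta^+,F_1)$ and $\mathrm L(\eta^-,F_1)$ hold on $[s_0,t]$, where $\eta^\pm/\eta\in[1/K,K]$ for some $\eta>0$. Put*
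$$\tau=\delta_0^{-2}(F_1+|\log\eta|),\qquad z_*=\log\frac{\eta}{\Pi(F_1)},\qquad T(y)=e^{-z_*-y}\,\bar w(s,z_*+y).$$
*Then, for $s\in[s_0+2n\tau,t]$ and $1\le k\le n$,*
$$T(y)\asymp\Pi(F_k)\,y\,e^{-y}\qquad\text{for }2F_k\le y\le R(F_k), \tag{17}$$
$$T(y)\lesssim(1+y)^{9\nu+3}e^{-y}\qquad\text{for }0\le y\le R(F_1). \tag{18}$$
*The constants depend only on $K$, $F_*$ and the model.*

*Proof.* Repeated use of Proposition 5 gives $\mathrm U(\eta_k^+,F_k)$ and $\mathrm L(\eta_k^-,F_k)$, with
$$\eta_k^\pm=\eta^\pm\prod_{j<k}\Theta(F_j)\big(1\pm(\log F_j)^{-a}\big).$$
By (16), $\eta_k^\pm$ is within a factor $2K$ of $e^{z_*}\Pi(F_k)$. By (15), the same $\tau$ works at every step, and the points $b_k^\pm=F_k+\log\eta_k^\pm$ satisfy $0\le b_k^\pm-z_*\le5F_k/4$.

Property $\mathrm L$ now gives the lower bound in (17). Equation (13) gives
$$T(y)\lesssim\Pi(F_k)(y+F_k)e^{-y}\qquad\text{for }0\le y\le R(F_k),$$
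which contains the upper bound in (17).

For (18), apply the last display with the largest $k\le n$ such that $R(F_k)\ge y$. If $k=n$, then $F_k<e^{F_*/p}$. Otherwise $y>R(F_{k+1})=F_k^{1/3}$. In both cases (15) gives (18). ∎

We use the corollary twice, with values of $K$ that depend only on the model. We fix $F_*$ large enough for both uses.

## 4. Position and shape of the front

### 4.1 Tightness

Take $\delta_0=t^{-1/4}$, $F_0=\log t$ and $F_1=p\log F_0$. We first derive $\mathrm L$ and $\mathrm U$ on $[t/2,t]$ from Lemma 4.

**Lower bound at the first scale.** Let $\eta=ct^{-\nu-5/2}$ with $c$ small, and let $F=-\log\eta$, so that $b=0$. Since $(\nu+5/2)/(3p)<1/2$, we have $R(F)\le\sqrt t$ for large $t$. Thus (12) gives $\mathrm L(\eta,F)$.

**Upper bound at the first scale.** Let $\delta=\delta_0$, $F=(p/16)\log t$, and $\eta=c't^{-\nu-5/2}$ with $c'$ large. Then $\mu(\delta)\lesssim e^{-2F}$, and $b<0$ for large $t$. For $z\le b+F/2$, Eq. (10) gives
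$$S_\delta\le\mu(\delta)e^z\lesssim\eta\,e^{-F}e^{z-b}\le\eta\,e^{-F/2}e^{\gamma(z-b)}.$$
For $z>b+F/2$, we have $\log t+z_+\lesssim z-b$, with a constant independent of $c'$. Together with (11), this gives $\mathrm U(\eta,F)$.

Both values of $F$ are of order $\log t$. One application of Proposition 5 with $F'=F_1$ therefore yields the hypotheses of Corollary 6, with $\eta=t^{-\nu-5/2}\Theta(F_0)$. For this choice, $z_*=-\Lambda(t)$. All steps together take time $O(\sqrt t\log^2t)$. Hence, for large $t$, the bounds (17) and (18) hold for
$$T(y)=\mathbb P\big(M_s>2s-\Lambda(t)+y\big),\qquad s\in[3t/4,t]. \tag{19}$$

**Right tail.** Since $R(F_1)\to\infty$, Eq. (18) gives tightness from above.

**Left tail.** Apply (17) with $k=n$ and $y=2F_n$, which is bounded. This gives $\mathbb P(M_s>2s-\Lambda(t))\ge c_1>0$ for $s\in[3t/4,t]$.

With a positive probability that does not depend on its type, a particle switches before it splits, before time $1$, and to the right of its starting point. Therefore
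$$\inf_\varepsilon\mathbb P_\varepsilon\big(M_s>2s-\Lambda(t)-2\big)\ge c_2>0,\qquad s\in[3t/4+1,t].$$
Given $N$, choose $s_1$ and $x_1$ such that, with probability at least $1-1/N$, there are at least $N$ particles to the right of $-x_1$ at time $s_1$. Their descendants evolve independently. For large $t$, it follows that
$$\mathbb P\big(M_t\le2t-\Lambda(t)-2-2s_1-x_1\big)\le1/N+(1-c_2)^N.$$
This proves tightness.

### 4.2 Expansion of the delay

Write $F_k=p\log_{k+1}t+e_k$, so that $e_1=0$. We claim that $0\le e_k\le2p\log p$ for $1\le k\le n$. If this holds at $k$, then $F_k\ge F_*$ forces $\log_{k+1}t\ge2$, and so
$$0\le e_{k+1}=p\log p+p\log\Big(1+\frac{e_k}{p\log_{k+1}t}\Big)\le p\log p+\frac{e_k}2 .$$
This proves the claim. Consequently,
$$\log F_k=\log_{k+2}t+\log p+O(1/F_k)\qquad(1\le k\le n),$$
while $\log F_0=\log_2t$. Also $\log_{n+1}t\asymp1$, so that $n=\log^*t+O(1)$.

Write $\log\Theta(F)=\log\kappa-2\nu\log F-\rho(F)$. Then
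$$\log\Pi(F_0)=2\nu\sum_{k=2}^{\log^*t}\log_kt+\log\!\Big(\frac{p^{2\nu}}\kappa\Big)\log^*t+\sum_{k=0}^{n-1}\rho(F_k)+O(1).$$
By (14), $\rho(F)\to0$. Only boundedly many $F_k$ lie below any fixed level, so the last sum is $o(n)$.

Under the stronger edge assumption, splitting the integral (4) at $\varepsilon=1/F$ gives $\rho(F)=O(1/\log F)$. The last sum is then bounded, by (16). This completes the proof of Theorem 1. ∎

### 4.3 Absence of a limit law

For $t=e^{\theta_j}$, we have $n=j$ and $F_k=\theta_{j-k}$. Moreover, $R(\theta_i)=\theta_{i+1}^{1/3}$. The bounds (17) for (19) pass to any limit law at its continuity points. By right continuity, they extend to the open intervals in (6). Hence the limiting tail has class $\theta$.

Now let $\theta<\theta'$ belong to $[F_*,e^{F_*/p})$. The map $x\mapsto e^{x/p}$ has derivative at least $2$ on $[F_*,\infty)$, so $\theta_j'-\theta_j\to\infty$. Applying the map twice more gives $\log\theta_j'/\log\theta_j\to\infty$. The same argument for the pair $\theta'<\theta_1$ gives $\log\theta_{j+1}/\log\theta_j'\to\infty$.

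Let $T$ and $\tilde T$ have classes $\theta$ and $\theta'$. Fix $h$, and take $y=3\theta_j'$. For large $j$, the point $y+h$ lies in $(2\theta_j,\theta_{j+1}^{1/3})$. Equations (6) and (15) give
$$e^y\,\tilde T(y)=y^{1+2\nu+o(1)},\qquad e^y\,T(y+h)=y^{1+o(1)}.$$
Thus $\tilde T$ is not a translate of $T$.

If $M_t-c(t)$ converged in law, tightness would make $c(t)-2t+\Lambda(t)$ bounded. All the limit laws above would then be translates of one law, a contradiction. This proves Theorem 2. ∎

### 4.4 Travelling waves

**Approximate waves.** Let $F=\theta_j$, and choose $\delta_0$ with $\mu(\delta_0)=e^{-F}$. For $\varepsilon\le\delta_0$, prescribe
$$w(z,\varepsilon)=\min\big\{e^z,\ e^{-F}(1+(z+F)_+),\ 1\big\}.$$
For $\varepsilon>\delta_0$, solve (9) from zero initial data. By comparison, the solution increases in time and obeys (10). The function $e^{-z}w$ is non-increasing in $z$, because this holds for the prescribed types and its equation is translation invariant. The limit as $s\to\infty$ is therefore a stationary admissible function with the same monotonicity.

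Let $\eta=e^{-2F}$, so that $b=-F$. We have
$$S_{\delta_0}\le\eta\min\{e^{z-b},1+(z-b)_+\},$$
with equality for $z\le b+R(F)$. Hence $\mathrm L(\eta,F)$ and $\mathrm U(\eta/(1-m),F)$ hold at all times, and Corollary 6 applies with $F_1=F$.

Define $\Phi_j(y,\varepsilon)=e^{-z_*-y}w(z_*+y,\varepsilon)$. It solves (7) for $\varepsilon>\delta_0$, and $\bar\Phi_j$ satisfies (17) and (18). For $y>R(F)$, Eq. (10) gives $e^y\bar\Phi_j\lesssim e^{2F}\Pi(F)\lesssim y^{7p}$. Thus, uniformly in $j$,
$$e^y\bar\Phi_j(y)\lesssim(1+y_+)^{7p}\qquad\text{for all }y .$$
For fixed $\varepsilon>\delta_0$, the bounded function $e^y\Phi_j$ satisfies $-H_\varepsilon(e^y\Phi_j)\le re^y\bar\Phi_j$. The Green function of $-H_\varepsilon$ decays exponentially (Appendix B.1). Hence $e^y\Phi_j$ obeys the same polynomial bound, with a constant that depends on $\varepsilon$ but not on $j$.

**Passage to the limit.** By Helly's theorem, $\bar\Phi_j$ converges pointwise to some $f$ along a subsequence. For fixed $\varepsilon$, the functions $\Phi_j(\cdot,\varepsilon)$ with $j$ large are precompact in $C^1_{\rm loc}$. Every limit point along the subsequence solves (7) with $f$ in place of $\bar\Phi$.

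If $\Phi$ and $\tilde\Phi$ are two such limit points, then $d=e^y(\Phi-\tilde\Phi)$ has polynomial growth and solves $H_\varepsilon d=\lambda(\Phi+\tilde\Phi)d$. Compare $\pm d$ with small multiples of the positive solution $e^{\alpha y}+e^{-\beta y}$ of $H_\varepsilon\psi=0$, with $\alpha,\beta$ as in Appendix B.1. The maximum principle gives $d=0$.

The subsequence therefore converges for every $\varepsilon$. By dominated convergence, its limit $\Phi$ has $\bar\Phi=f$. Thus $\Phi$ is a non-increasing solution of (7) that vanishes at $+\infty$, and $\bar\Phi$ has class $\theta$.

Finally, $L=\Phi(-\infty,\cdot)$ satisfies $\lambda L^2-L=r\bar L>0$. This equation has only one nonnegative root, so $L$ does not depend on $\varepsilon$. Since $\lambda=1+r$, it follows that $L=1$. This proves Theorem 3. ∎

## 5. Conclusion and outlook

In the saturated phase, a single conditioned particle uses one exceptional run. The front of a population is instead governed by about $\log^*t$ scales of diffusivity. The largest scale sets the coefficient $\nu+\frac52$. Each further scale contributes one iterated logarithm and a constant. The smallest gap $F_n$ keeps cycling through $[F_*,e^{F_*/p})$ as $t$ grows, and this prevents convergence in law.

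We have not proved that the maximum, centered at its median, converges along each sequence $e^{\theta_j}$. Nor have we identified its limit laws with the waves of Theorem 3, or classified all waves of speed $v$.

The case $\lambda\le\lambda_+$ is also not treated. In the coexistence phase of Ref. [1], we expect a purely logarithmic delay of the kind found in Ref. [10]. At $\lambda=\lambda_+$, the constant $\kappa$ diverges and a different analysis is needed.

## Appendix A. Estimates at the first scale

### A.1 Upper bound

We adapt Bramson's barrier argument [4], conditionally on the types. It suffices to prove (11) at $s=t$.

**Weight of the type histories.** Fix $\vartheta\in(m,1)$, and let $f(s)=\int e^{-\vartheta\varepsilon s}\mu(\mathrm d\varepsilon)$. This function decreases, satisfies $f(s)\lesssim(1+s)^{-\nu-1}$, and has $r\int_0^\infty f=m/\vartheta<1$. Among $k$ runs of total duration $s$, one lasts at least $s/k$. Hence
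$$\mathbb E\,e^{rs-\vartheta E_s}=\sum_{k\ge1}r^{k-1}f^{*k}(s)\le\sum_{k\ge1}k\,(m/\vartheta)^{k-1}f(s/k)\lesssim(1+s)^{-\nu-1}.$$
In particular,
$$\mathbb E\big[(1+E_s)^3e^{rs-E_s}\big]\lesssim(1+s)^{-\nu-1}. \tag{A1}$$

**Barrier.** Put $N=\nu+5/2$. If $z\le-N\log(1+t)$, then (11) follows from $\bar w\le e^z$. Otherwise, let $Z_s=z+2s-x(s)$, and let $\sigma$ be the first time at which
$$Z_s\le-N\log(1+t-s).$$
If $M_t>2t+z$, some lineage has $\sigma\le t$. The expected number of first hits in the population is $\mathbb E[e^{\lambda\sigma};\sigma\le t]$.

Let $A_s=s-E_s$, and define $\mathbb Q$ by the density $e^{x(t)-A_t}$. Under $\mathbb Q$ the law of the types is unchanged, and
$$Z_s=z+2E_s+B(A_s),$$
where $B$ is an independent Brownian motion of variance $2$ per unit time. Splitting according to the integer part of $\sigma$ gives
$$\bar w(t,z)\le\mathbb E_{\mathbb Q}\big[e^{Z_\sigma+r\sigma-E_\sigma};\sigma\le t\big]\lesssim\sum_{0\le j\le t}(1+t-j)^{-N}\,\mathbb E\big[e^{rj-E_j}\pi_j\big]. \tag{A2}$$
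Here $\pi_j=\mathbb Q(j\le\sigma<j+1,\ \sigma\le t\mid\text{types})$. By (A1), the terms with $j<t/2$ contribute $O(t^{-N})$. For $j\ge t/2$, we claim that
$$\pi_j\lesssim(\log t+z_+)(1+E_j)^3j^{-3/2}. \tag{A3}$$
Equations (A1)–(A3) imply (11).

**Proof of (A3).** The claim is trivial if $E_j>j/2$, so assume $A:=A_j\ge j/2$. Let $\omega=\max_{0\le u\le1}|B(A+u)-B(A)|$, which is independent of $B$ on $[0,A]$. On the event defining $\pi_j$, three conditions hold:

1. $B\ge-z_+-2E_j-N\log(1+t)$ on $[0,A/3]$.
2. $0\le Z_j+N\log(1+t-j)\le N+\omega$.
3. $B(A-u)-B(A)\ge-N\log(1+u)-h$ for $0\le u\le A/3$, where $h=N\log(1+E_j)+N+\omega$.

Condition 1 follows from $\sigma\ge j$. Condition 2 also uses $Z_j\le Z_\sigma+\omega$. For condition 3, write $u=A-A_s$. Then $j-s\le u+E_j$, and
$$B(A_s)-B(A)\ge Z_s-Z_j\ge-N\log(1+j-s)-N-\omega.$$

Now condition on $\omega$. Conditions 1 and 3 involve the increments of $B$ on the first and last thirds of $[0,A]$. Given these increments, condition 2 has probability $O((1+\omega)/\sqrt A)$. By reflection, condition 1 has probability $O((\log t+z_+)(1+E_j)/\sqrt A)$.

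For condition 3, recall that the time $u$ of the minimum of a Brownian motion on $[0,L]$ has the arcsine law. Given $u$, the depth of the minimum is at most $y$ with probability $1-e^{-y^2/(4u)}$ [18, Sec. 2.8]. With $L=A/3$, condition 3 thus has probability at most
$$\int_0^L\min\Big\{1,\frac{(h+N\log(1+u))^2}{u}\Big\}\frac{\mathrm du}{\pi\sqrt{u(L-u)}}\lesssim\frac{(1+h)^2}{\sqrt A}.$$
Multiplying the three bounds and averaging over $\omega$ gives (A3). ∎

### A.2 Lower bound

Dropping $r\bar u$ from (8) gives $u(s,x,\varepsilon)\ge V(s,x/\sqrt D)$, where $V_s=V_{xx}+V-\lambda V^2$ and $V(0,x)=\mathbf 1_{x<0}$. The function $\tilde V=e^zV(s,2s+z)$ solves $\tilde V_s=\tilde V_{zz}-\lambda e^{-z}\tilde V^2$.

We use a subsolution as in Ref. [17]. Let $h$ solve the heat equation on $z>-1$, with zero boundary value and initial data $e^{-1}\mathbf 1_{(-1,0)}$. The method of images gives
$$\zeta(s):=\sup_ze^{-z}h(s,z)\lesssim(1+s)^{-3/2},$$
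$$h(s,z)\gtrsim(1+z)s^{-3/2}\qquad(s\ge1,\ 0\le z\le3\sqrt s).$$
The function $h\exp(-\lambda\int_0^s\zeta)$ is a subsolution, so $\tilde V\gtrsim h$.

For $\varepsilon\le1/t$, $s\in[t/2,t]$ and $0\le z\le\sqrt t$, we have $(2s+z)/\sqrt D-2s\in[z,z+3]$. Hence $w(s,z,\varepsilon)\gtrsim t^{-3/2}z$ for these types. Their total mass is of order $t^{-\nu-1}$, which gives (12). ∎

## Appendix B. Proof of Proposition 5

In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $F\to\infty$, uniformly in $\eta$, $\delta$, $\delta_0$ and $w$.

### B.1 Green function

Let $\alpha=\sqrt\varepsilon/(1+\sqrt\varepsilon)$ and $\beta=\sqrt\varepsilon/(1-\sqrt\varepsilon)$. Then $H_\varepsilon$ annihilates $e^{\alpha z}$ and $e^{-\beta z}$. On the whole line, the inverse of $-H_\varepsilon$ is $f\mapsto\int g(y)f(\cdot+y)\,\mathrm dy$, where
$$g(y)=\frac{e^{-\alpha y}}{2\sqrt\varepsilon}\quad(y\ge0),\qquad g(y)=\frac{e^{\beta y}}{2\sqrt\varepsilon}\quad(y\le0).$$
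With a wall at $\xi$, the inverse is given for $x\ge0$ by
$$G^\xi_\varepsilon f(\xi+x)=\int_0^\infty\big[g(y-x)-e^{-\beta x}g(y)\big]f(\xi+y)\,\mathrm dy .$$

Put $\chi(x)=(e^{\alpha x}-e^{-\beta x})/(2\sqrt\varepsilon)$, so that $xe^{-\beta x}\le D\chi(x)\le xe^{\alpha x}$. For $f\ge0$,
$$0\le G^\xi_\varepsilon f(\xi+x)\le\chi(x)\int_0^\infty e^{-\alpha y}f(\xi+y)\,\mathrm dy. \tag{B1}$$
The second inequality is an equality if $f$ vanishes on $[\xi,\xi+x]$. We also have
$$G^\xi_\varepsilon\big[e^{\gamma(\cdot-\xi)}\big](\xi+x)=\frac{e^{\gamma x}-e^{-\beta x}}{\varepsilon-2\varepsilon\gamma-D\gamma^2}\qquad(0\le\gamma<\alpha), \tag{B2}$$
$$\varepsilon\,G^\xi_\varepsilon\big[(\cdot-b)_+\big](z)\le(z-b)_++\min\big\{2/\sqrt\varepsilon,\ b-\xi+2\big\}\qquad(b\ge\xi). \tag{B3}$$
The first bound in (B3) holds because $\varepsilon g$ is a probability density with $\int y_+\,\varepsilon g(y)\,\mathrm dy\le2/\sqrt\varepsilon$. The second follows from $\varepsilon G_\varepsilon^\xi[\,\cdot-\xi\,](\xi+x)=x+2-2e^{-\beta x}$.

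### B.2 Upper bound

The condition $\mu(\delta)\le e^{-F/2}$ gives $\gamma\le\sqrt\delta\lesssim e^{-F/(2p)}$. For $\varepsilon>\delta$, the denominator in (B2) is therefore $\varepsilon(1-O(1/F))$. The assumptions on $\delta_0$ and $\tau$ give
$$e^{-(1-m)\delta\tau}\le\eta\,e^{-F}. \tag{B4}$$

**Step 1: a bound on the average.** Let $\xi=b-3F$, so that $e^\xi=\eta e^{-2F}$, and let
$$f(z)=\eta\big[(z-b)_++F^{1-a}e^{\gamma(z-b)}\big].$$
The minimum in (B3) is $O(F^{1-2a}\varepsilon^{-a})$, and $\int\varepsilon^{-1-a}\,\mathrm d\mu<\infty$ because $a<\nu$. Also $\sqrt F\le F^{1-2a}$, and $e^{\gamma(z-b)}\ge1/2$ for $z\ge\xi$. Property $\mathrm U$, (B2) and (B3) thus give, for $z\ge\xi$,
$$S_\delta+\int_\delta^1\big(rG_\varepsilon^\xi f+e^\xi\big)\mathrm d\mu\le\eta\Big[(z-b)_++\big(mF^{1-a}+O(F^{1-2a})\big)e^{\gamma(z-b)}\Big]\le f-\eta. \tag{B5}$$

For $\varepsilon>\delta$, the function $Y=\varepsilon^{-1}e^{-(1-m)\delta(s-s_0)}$ satisfies $(\partial_s-H_\varepsilon)Y\ge r\int_\delta^1Y\,\mathrm d\mu$. Hence
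$$\psi=rG_\varepsilon^\xi f+e^\xi+Y$$
is a supersolution for the types in $(\delta,1)$ on $z>\xi$. By (10), it dominates $w$ at time $s_0$ and at the wall. Comparison, (B4) and (B5) give
$$\bar w\le f\qquad\text{for }z\ge\xi,\ s\in[s_0+\tau,t]. \tag{B6}$$
This implies (13), since $\gamma R(F)=o(1)$.

**Step 2: the next scale.** Let $\eta'=\eta\Theta(F)(1+\ell^{-a})$ and $b'=F'+\log\eta'$. Choose
$$\delta'=\ell^8/F^2,\qquad\gamma'=\sqrt{\delta'/F'}\asymp\ell^{7/2}/F,\qquad\xi'=b'-\sqrt{F'}/2.$$
Then $\delta'>\delta$, and $\mu(\delta')\asymp\ell^{4p}e^{-F'}$. It follows that $\mu(\delta')\le e^{-F'/2}$ and
$$\mu(\delta')\,e^{\xi'}=o(\eta'). \tag{B7}$$
Moreover, $d:=b-\xi'=F+O(\ell)$, so $\xi<\xi'<b$.

Write $x=z-\xi'$. We claim that, for $s\in[s_0+2\tau,t]$,
$$S_{\delta'}\le(1-m)\,\eta'\big(x_++e^{\gamma'x}\big). \tag{B8}$$
This implies $\mathrm U(\eta',F')$, because $x_+\le(z-b')_++\frac12\sqrt{F'}e^{\gamma'x}$ and $\gamma'\sqrt{F'}=o(1)$. We check (B8) in three regions.

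*Region $x<0$.* By (10) and (B7), $S_{\delta'}\le\mu(\delta')e^{\xi'+x}\le o(\eta')e^{\gamma'x}$.

*Region $x>F/\ell$.* Here $\gamma'x\gtrsim\ell^{5/2}$. Since $\gamma\le\gamma'/2$ and $2/\gamma'\le F$, Eq. (B6) gives
$$S_{\delta'}\le\eta(x+Fe^{\gamma x})\le2\eta Fe^{\gamma'x/2}=o(\eta')\,e^{\gamma'x}.$$

*Region $0\le x\le F/\ell$.* The types below $\delta$ contribute at most $\mu(\delta)e^z\le\eta e^{-F/2+o(F)}=o(\eta')$. For each $\varepsilon\in(\delta,\delta']$, comparison with the source (B6) gives
$$w\le rG_\varepsilon^{\xi'}f+e^{\xi'}+\varepsilon^{-1}e^{-\delta(s-s_0-\tau)}.$$
By (B4) and (B7), the last two terms integrate to $o(\eta')$.

For the linear part of $f$, Eq. (B1) gives
$$G_\varepsilon^{\xi'}[(\cdot-b)_+]\le\frac{x\,e^{-\alpha(d-x)}}{D\alpha^2}\le\big(1+O(1/\ell)\big)\frac x\varepsilon\,e^{-\sqrt\varepsilon F(1-2/\ell)}.$$
By (4) and (14), this part contributes at most $(1-m)\eta\Theta(F)(1+O(1/\ell))\,x$ to $S_{\delta'}$.

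For the exponential part, Eq. (B2) gives $G_\varepsilon^{\xi'}[e^{\gamma(\cdot-b)}]\lesssim x/\sqrt\varepsilon$. Its contribution is
$$O\big(\eta F^{1-a}(\delta')^{\nu+1/2}\big)\,x=o\big(\eta\Theta(F)/\ell\big)\,x.$$
Since $1/\ell=o(\ell^{-a})$, these bounds prove (B8), and hence part (a). ∎

### B.3 Lower bound

Now let $\eta'=\eta\Theta(F)(1-\ell^{-a})$ and $b'=F'+\log\eta'$. Put $\xi'=b'+\sqrt{F'}/2$ and $x=z-\xi'$. Then $e^{\xi'}\asymp\eta F^2e^{\sqrt{F'}/2}$ by (14). Also $\tau\ge F^6$.

**Step 1: crossing the gap.** Let $J=[1/(\ell F^2),\ell/F^2]$, which lies in $(\delta_0,1)$. Property $\mathrm L$ gives $\bar w\ge f$, where
$$f(z)=\eta\,(z-b-\sqrt F)_+\,\mathbf 1_{z\le b+R(F)}.$$
For $\varepsilon\in J$, let $V=rG_\varepsilon^{\xi'}f$, so that $0\le V\le r\eta R(F)/\varepsilon$. The support of $f$ begins at $x=F+O(\sqrt F)$. By (B1), $V\le c_\varepsilon\chi(x)$, with equality for $x\le\sqrt F$, where
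$$c_\varepsilon=r\int_0^\infty e^{-\alpha y}f(\xi'+y)\,\mathrm dy=\frac{r\eta}{\varepsilon}\,e^{-F\sqrt\varepsilon}\,\big(1+o(1/\ell)\big).$$
We have $c_\varepsilon e^{-\xi'}\lesssim\ell e^{-\sqrt{F'}/2}=o(1/\ell)$. A second use of (B1) therefore gives
$$G_\varepsilon^{\xi'}\big[\lambda e^{-z}V^2\big]\lesssim c_\varepsilon^2e^{-\xi'}\chi(x)=o(1/\ell)\,c_\varepsilon\chi(x).$$

Consider
$$\varphi=V-G_\varepsilon^{\xi'}\big[\lambda e^{-z}V^2\big]-\|V\|_\infty\,e^{-\varepsilon(s-s_0)}.$$
Since $\varphi_+\le V$, we have $\mathcal N_\varepsilon\varphi\le rf\le r\bar w$. Moreover, $\varphi\le0$ at time $s_0$ and at the wall. Hence $w\ge\varphi$. After time $\tau$, the last term of $\varphi$ is at most $\eta e^{-F}$ in absolute value.

In the integral (4), the types below $J$ carry a fraction $O(\ell^{-\nu})$, and those above $J$ carry a fraction $O(e^{-\sqrt\ell/2})$. Integrating over $J$, we obtain for $s\in[s_0+\tau,t]$ and $0\le x\le\sqrt F$
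$$\int_Jw\,\mathrm d\mu\ge(1-m)\,\tilde\eta\,(x-1),\qquad\tilde\eta=\eta\Theta(F)\big(1-\tfrac12\ell^{-a}\big). \tag{B9}$$

**Step 2: adding the microscopic runs.** Let $J'=[2/\sqrt F,1)$, which is disjoint from $J$. Put
$$m'=r\int_{J'}\frac{\mathrm d\mu}{\varepsilon}=m-O(F^{-\nu/2}),\qquad\hat\eta=\frac{1-m}{1-m'}\,\tilde\eta .$$
For $\varepsilon\in J'$, $0\le x\le\sqrt F$ and $s\ge s_0+\tau$, define
$$\varphi=\frac{r\hat\eta}\varepsilon\big(P(x)-c_0-Y(s)\big),$$
where
$$P(x)=x-\frac{x^2}{\sqrt F},\qquad c_0=\frac5{1-m},\qquad Y(s)=\sqrt F\,e^{-2(1-m)(s-s_0-\tau)/\sqrt F}.$$
This function is negative initially and at both endpoints. Since $|P'|\le1$ and $|P''|\le\varepsilon$,
$$(\partial_s-H_\varepsilon)\varphi\le r\hat\eta\,\big[(1-m)Y+3+P-c_0-Y\big].$$
On the other hand, Eq. (B9) gives
$$r\int_{(J')^c}w\,\mathrm d\mu+r\int_{J'}\varphi\,\mathrm d\mu\ge r\hat\eta\,\big[(1-m')(x-1)+m'(P-c_0-Y)\big].$$
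Because $x\ge P$ and $m'\le m$, the second bracket exceeds the first by at least $(1-m)c_0-4=1$. The nonlinear term satisfies
$$\lambda e^{-z}\varphi_+^2\lesssim\hat\eta^2Fe^{-\xi'}\lesssim\hat\eta\,F^{1-p}=o(\hat\eta).$$
Thus $\varphi$ is a subsolution, and $w\ge\varphi$ on $J'$.

For $s\ge s_0+2\tau$ we have $Y\le1$. Adding the contributions of $J$ and $J'$ gives $\bar w\ge\hat\eta\,(P-c_0-1)$. For $0\le x\le R(F')\asymp F^{1/3}$, we have $P(x)=x(1-O(F^{-1/6}))$, and so $\hat\eta P(x)\ge\eta'x$. Therefore
$$\bar w\ge\eta'x-\hat\eta\,(c_0+1)\ge\eta'\big(x-\sqrt{F'}/2\big)=\eta'\big(z-b'-\sqrt{F'}\big).$$
For $x<0$, the right-hand side is negative. Hence $\mathrm L(\eta',F')$ holds, which proves part (b). ∎

## References

[1] M. Guéneau, T. Schorlepp, S. N. Majumdar and G. Schehr, *Large deviations in switching diffusion: dynamical condensation and diffusivity BBP transition*, arXiv:2610.25072.

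[2] M. Guéneau, S. N. Majumdar and G. Schehr, Phys. Rev. Lett. **135**, 067102 (2025).

[3] H. P. McKean, Comm. Pure Appl. Math. **28**, 323 (1975).

[4] M. Bramson, Comm. Pure Appl. Math. **31**, 531 (1978); Mem. Amer. Math. Soc. **44**, no. 285 (1983).

[5] S. P. Lalley and T. Sellke, Ann. Probab. **15**, 1052 (1987).

[6] H. Hou, Y.-X. Ren and R. Song, *Extremal process for irreducible multitype branching Brownian motion*, arXiv:2303.12256.

[7] Y. Liang, Y.-X. Ren, Q. Shi and F. Yang, *From multitype branching Brownian motions to branching Markov additive processes*, arXiv:2512.21159.

[8] E. Bouin, C. Henderson and L. Ryzhik, *The Bramson logarithmic delay in the cane toads equations*, arXiv:1610.03285.

[9] M. A. Belloum and B. Mallein, *Anomalous spreading in reducible multitype branching Brownian motion*, arXiv:2011.03223.

[10] J. Barral, Y. Hu and T. Madaule, *The minimum of a branching random walk outside the boundary case*, arXiv:1406.6971.

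[11] M. Alfaro, T. Giletti and D. Xiao, *The Bramson correction in the Fisher-KPP equation: from delay to advance*, arXiv:2410.07715.

[12] E. Bouin and N. Caillerie, *Spreading in kinetic reaction-transport equations in higher velocity dimensions*, arXiv:1705.02191.

[13] Q. Griette, *Singular measure traveling waves in an epidemiological model with continuous phenotypes*, arXiv:1710.02240.

[14] J. F. C. Kingman, J. Appl. Probab. **15**, 1 (1978).

[15] S. Dereich, C. Mailler and P. Mörters, *Nonextensive condensation in reinforced branching processes*, Ann. Appl. Probab. **27**, 2539 (2017).

[16] É. Brunet and B. Derrida, Phys. Rev. E **56**, 2597 (1997).

[17] F. Hamel, J. Nolen, J.-M. Roquejoffre and L. Ryzhik, Netw. Heterog. Media **8**, 275 (2013).

[18] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. (Springer, 1991).
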